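\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{condition}{\normalfont\scshape Assumption}
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pf}{\noindent\textsc{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\head}[1]{\smallskip\noindent\textsc{#1}.}

\begin{document}

\title{\textsc{Necessary and Sufficient Conditions for Bootstrap Inference in the Presence of Bias}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cavaliere, Gon\c{c}alves, Nielsen, and Zanelli (2024) proved that the double bootstrap gives asymptotically uniform p-values when a statistic is shifted by a bias that cannot be estimated consistently. We allow the limit distribution to depend nonlinearly on $d$ such parameters and determine when their conclusion holds. If the bootstrap is generated from an asymptotically normal and sufficient estimator, validity is equivalent to a nonlinear convolution equation. When the equation fails, the double bootstrap is invalid at almost every parameter value. For $d\le3$ the valid statistics are exactly those that are equivariant under a group of increasing maps, a class strictly larger than the shift models. For $d\ge9$ we construct valid statistics that have no such equivariance. Finally, in every dimension and without sufficiency, no finite number of bootstrap iterations can handle a bounded nonlinear additive bias. This applies to lasso, pretest, and Mallows averaging estimators.
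\end{abstract}

\noindent\textsc{Keywords}: Asymptotic bias, De Giorgi conjecture, double bootstrap, equivariance, model averaging, prepivoting.

\section{Introduction}

\textsc{Consider a statistic} $T_n$ whose limit distribution depends on a `bias parameter' $h\in\R^d$, and a bootstrap that replaces $h$ by an estimator $\hat h_n$. Let
\begin{equation}
(T_n,\hat h_n)\to_d(T,Y),
\end{equation}
where $Y$ is nondegenerate, as it is when $h$ is a local parameter. The bootstrap p-value $\hat p_n:=P^*(T_n^*\le T_n)$ then typically has a non-uniform limit.

Cavaliere, Gon\c{c}alves, Nielsen, and Zanelli (2024), henceforth CGNZ, treat the case where $h$ is a scalar shift,
\begin{equation}\label{shift}
T=h+\xi_1,\qquad Y=h+\xi_2,
\end{equation}
and the law of $(\xi_1,\xi_2)$ is free of $h$. Their main result is Theorem 3.2 of that paper, with a variant in Theorem 3.5. It says that the prepivoted p-value of Beran (1987, 1988),
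\[
\tilde p_n:=P^*(\hat p_n^*\le\hat p_n),\qquad \hat p_n^*:=P^{**}(T_n^{**}\le T_n^*),
\]
is asymptotically uniform. Their conditions are only sufficient. They do not tell us whether the shift structure is needed, or what happens when the bias is a nonlinear function of several local parameters.

We replace (\ref{shift}) by a condition that is both necessary and sufficient. Suppose that $Y\sim N(h,I_d)$ and that the conditional cdf $C(x,s)$ of $T$ given $Y=x$ is free of $h$. This is the usual limit when the bootstrap uses an efficient estimator under the null hypothesis. Let $\phi$ be the standard normal density. We show that the double bootstrap is valid if and only if there is one increasing function $H$ such that all the functions $u=C(\cdot,s)$ solve
\begin{equation}\label{AC}
u=H(\phi*u)\quad\text{on }\R^d.
\end{equation}
Otherwise it is invalid for almost every $h$.

We then study the solutions, and the answer depends on $d$. Validity always holds if $h$ acts on $T$ through a group of increasing maps. Shifts form one such group and changes of scale another. For $d\le3$ we prove that there are no other valid statistics. For $d\ge9$ we prove that there are others, so that prepivoting can be exact without equivariance. The dimension matters because (\ref{AC}) is a nonlocal Allen--Cahn equation, and equivariance is akin to the one-dimensional symmetry in De Giorgi's conjecture.

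Our last result concerns the unrestricted bootstrap used by CGNZ, for which $Y$ is not sufficient. Let $T=V+g(Y)$, where $(V,Y)$ is normal and $g$ is a bounded, almost everywhere continuous perturbation of a linear function. For every $d$ and every $k\ge2$, the $k$-fold bootstrap is valid if and only if $g$ is affine.

The closest later work is Tuvaandorj (2026), who studies likelihood ratio tests bootstrapped from the restricted fit. His Theorem 3.4, in the line of Beran (1997), shows that the single bootstrap is consistent exactly when the limit statistic is independent of the nuisance score. He also shows (Corollary 5.3 and the discussion in his Section 5) that a prepivoted test can be similar only if it equals the conditional test, and notes that it does so under a linear shift. To our knowledge, the statistics with this property have not been identified before. Cavaliere, Gon\c{c}alves, Nielsen, and Zanelli (2025) develop prepivoting for nonparametric regression and regression-discontinuity designs, still within the shift model.

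On the analytic side, De Giorgi's conjecture for the Laplacian was proved in dimensions two and three by Ghoussoub and Gui (1998) and Ambrosio and Cabr\'e (2000). Savin (2009) reached dimension eight under a limit condition, and del Pino, Kowalczyk, and Wei (2011) disproved it in dimension nine. Hamel, Ros-Oton, Sire, and Valdinoci (2017) treat compactly supported kernels in the plane. These theorems do not apply to (\ref{AC}), so we give complete proofs. The techniques that we borrow are credited where they are used.

Section \ref{sec:ex} presents two examples. Section \ref{sec:gen} gives the general results, Section \ref{sec:ex2} applies them to the examples, and Section \ref{sec:conc} states what remains open. The three longer proofs are in Appendices \ref{app:low}--\ref{app:add}.

\subsection*{Notation}

$P^*$ and $P^{**}$ denote first- and second-level bootstrap probabilities. We write $X_n^*=o_{p^*}(1)$ if $P^*(|X_n^*|>\epsilon)\to_p0$ for all $\epsilon>0$. The uniform distribution is $U_{[0,1]}$, the standard normal cdf is $\Phi$, and $\phi$ is the standard normal density in the relevant dimension. For bounded measurable $f$, the convolution $\phi*f$ is real analytic, and it vanishes identically only if $f=0$ a.e. Hence
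\begin{equation}\label{complete}
\phi*f=0\text{ on a set of positive Lebesgue measure}\quad\Longrightarrow\quad f=0\text{ a.e.}
\end{equation}
$B_R$ is the closed ball of radius $R$ about the origin, and $c$ is a positive constant that may change between uses. For matrices with $n$ rows, $S_{ab}:=a^\top b/n$ and $S_{ab.e}:=S_{ab}-S_{ae}S_{ee}^{-1}S_{eb}$. Symbols introduced in an appendix are local to it.

\section{Examples}\label{sec:ex}

Both examples use the regression
\[
y=x\beta+Z\delta+\varepsilon,\qquad\delta=n^{-1/2}h,
\]
with scalar $\beta$ and $d$ controls, as in Hjort and Claeskens (2003). For simplicity, the errors are i.i.d.$(0,1)$ and $W:=(x,Z)$ is nonrandom. We assume that $S_{WW}$ is nonsingular and does not vary with $n$, and that the largest squared row norm of $W$ is $o(n)$. The OLS estimator is $(\hat\beta_n,\hat\delta_n)$. Bootstrap errors are i.i.d.\ $N(0,1)$ at every level.

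\subsection{Inference after data-dependent averaging or shrinkage}\label{sec:exA}

\head{Setup} Let $\hat h_n:=n^{1/2}\hat\delta_n$. Estimate $\delta$ by $\tilde\delta_n:=n^{-1/2}\psi(\hat h_n)$, where $\psi$ is Borel and a.e.\ continuous, and let $\tilde\beta_n$ be the coefficient from regressing $y-Z\tilde\delta_n$ on $x$. With $V_n:=n^{1/2}(\hat\beta_n-\beta)$,
\[
T_n:=n^{1/2}(\tilde\beta_n-\beta)=V_n+g(\hat h_n),\qquad g(u):=S_{xx}^{-1}S_{xZ}(u-\psi(u)).
\]
Averaging with fixed weights and ridge shrinkage of $\delta$ give linear $\psi$. Three common choices do not. With $\|u\|^2:=u^\top S_{ZZ.x}u$ and $\lambda>0$, the lasso, the pretest estimator, and Mallows averaging of the short and long models are
\begin{equation}\label{three}
\psi(u)=\arg\min_b\{\|u-b\|^2+\lambda|b|_1\},\quad
\psi(u)=u\I_{\{\|u\|>\lambda\}},\quad
\psi(u)=(1-d/\|u\|^2)_+u.
\end{equation}

\head{Bootstrap} Following CGNZ, let $y^*=x\hat\beta_n+Z\hat\delta_n+\varepsilon^*$ and $T_n^*:=n^{1/2}(\tilde\beta_n^*-\hat\beta_n)$. Further levels are generated in the same way.

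\subsection{Tests with the null hypothesis imposed}\label{sec:exB}

\head{Setup} We test $\beta=\bar\beta$ and normalize $S_{ZZ}=I_d$. Let $\bar\delta_n$ be the restricted OLS estimator, and put $\hat h_n:=n^{1/2}\bar\delta_n$ and $V_n:=(nS_{xx.Z})^{1/2}(\hat\beta_n-\bar\beta)$. Consider any statistic
\[
T_n:=t(\hat h_n,V_n),
\]
where $t$ is Borel and a.e.\ continuous and each $t(u,\cdot)$ is an increasing homeomorphism of $\R$. An instance is the score statistic $(nS_{xx.Z})^{-1/2}x^\top(y-x\bar\beta-Z\tilde\delta_n)$ with $\tilde\delta_n=n^{-1/2}\psi(\hat h_n)$. It has $t(u,v)=v+S_{xx.Z}^{-1/2}S_{xZ}(u-\psi(u))$.

\head{Bootstrap} Let $y^*=x\bar\beta+Z\bar\delta_n+\varepsilon^*$, and recompute the statistic on $y^*$.

\section{General results}\label{sec:gen}

\subsection{Framework and sufficient conditions}

Let $\Pi_h$, $h\in\R^d$, be distributions for $(T,Y)\in\R\times\R^d$. Let $F(x,\cdot)$ be the limit cdf of the bootstrap statistic when the bias parameter in the bootstrap world is $x$. Define
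\[
p_1:=F(Y,T),\qquad H_h(\alpha):=\Pi_h(p_1\le\alpha),\qquad p_2:=H_Y(p_1).
\]
We impose the next two assumptions for each $h$. In the second, $\hat h_n^*$ is the bootstrap version of $\hat h_n$.

\begin{condition}\label{A1}
$(T_n,\hat h_n)\to_d\Pi_h$. The functions $(x,s)\mapsto F(x,s)$ and $(h,\alpha)\mapsto H_h(\alpha)$ are continuous on $\R^d\times\R$.
\end{condition}

\begin{condition}\label{A2}
(i) $\sup_s|P^*(T_n^*\le s)-F(\hat h_n,s)|=o_p(1)$;
(ii) $\sup_s|P^{**}(T_n^{**}\le s)-F(\hat h_n^*,s)|=o_{p^*}(1)$;
(iii) $\sup_\alpha|P^*(F(\hat h_n^*,T_n^*)\le\alpha)-H_{\hat h_n}(\alpha)|=o_p(1)$.
\end{condition}

Assumption \ref{A2} says that each bootstrap level reproduces the limit model at the parameter value it is given. It does not restrict how $h$ enters that model. We call the double bootstrap \emph{valid at $h$} if $\tilde p_n\to_dU_{[0,1]}$ when the bias parameter is $h$.

\begin{theorem}\label{T:limit}
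Under Assumptions \ref{A1} and \ref{A2}, $(\hat p_n,\tilde p_n)\to_d(p_1,p_2)$, with $(T,Y)\sim\Pi_h$. If $H_h$ does not depend on $h$, the double bootstrap is valid at every $h$.
\end{theorem}

\pf By (i) and (ii), $\hat p_n=F(\hat h_n,T_n)+o_p(1)$ and $\hat p_n^*=F(\hat h_n^*,T_n^*)+o_{p^*}(1)$. By (iii), for each $\epsilon>0$ and uniformly in $\alpha$,
\[
H_{\hat h_n}(\alpha-\epsilon)-o_p(1)\le P^*(\hat p_n^*\le\alpha)\le H_{\hat h_n}(\alpha+\epsilon)+o_p(1).
\]
Since $\hat h_n$ is tight and $H_h(\alpha)$ is uniformly continuous on compact sets, $\tilde p_n=H_{\hat h_n}(F(\hat h_n,T_n))+o_p(1)$. The continuous mapping theorem gives the first claim, and the probability integral transform gives the second.\qed

An \emph{action} is a family of increasing maps $\Psi_x:\R\to\R$, $x\in\R^d$, such that $\Psi_x(s)$ is jointly continuous, $\Psi_0$ is the identity, and $\Psi_{x+y}=\Psi_x\circ\Psi_y$. We call the limit model \emph{equivariant} if there is an action such that, for all $h$, the law of $(\Psi_h(T),h+Y)$ under $\Pi_0$ is $\Pi_h$ and $F(h,\Psi_h(s))=F(0,s)$ for all $s$.

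\begin{corollary}\label{C:equi}
If Assumptions \ref{A1} and \ref{A2} hold and the limit model is equivariant, the double bootstrap is valid at every $h$.
\end{corollary}

\pf The law of $p_1$ under $\Pi_h$ is the law of $F(h+Y,\Psi_h(T))=F(0,\Psi_{-Y}(T))$ under $\Pi_0$.\qed

\begin{remark}
Theorems 3.2 and 3.5 of CGNZ correspond to $d=1$ and $\Psi_x(s)=s+x$. To see this, subtract their bias term $B_n$ from all statistics, which changes no p-value. Take $\hat h_n=\hat B_n-B_n$, $\hat h_n^*=\hat B_n^*-B_n$, and $F(x,s)=J(s-x)$, where $J$ is the limit cdf of $T_n^*-\hat B_n$. Let $\Pi_h$ be given by (\ref{shift}). Their assumptions, with the continuity of $H$ used in their proof, give ours at $h=0$ by P\'olya's theorem, and the proofs above use ours only at the true value.
\end{remark}

\begin{remark}
The extension is strict. For instance, $T=e^YV$ with $V\sim N(0,1)$ independent of $Y\sim N(h,1)$ is equivariant under $\Psi_x(s)=e^xs$. No increasing transformation turns it into a linear shift model, because $P(T\le s\mid Y)$ is nonrandom at $s=0$ and at no other $s$.
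\end{remark}

\subsection{A necessary and sufficient condition}

The double bootstrap uses $H_Y$ and so adapts to the estimated bias parameter. One might hope that this gives validity even when $H_h$ varies with $h$. Under the next assumption it never does.

\begin{condition}\label{A3}
Under $\Pi_h$, $Y\sim N(h,I_d)$, and the conditional cdf $C(x,\cdot)$ of $T$ given $Y=x$ is continuous, strictly increasing on $\R$, and free of $h$. Moreover, $F(x,\cdot)$ is the cdf of $T$ under $\Pi_x$, so that $F(\cdot,s)=\phi*C(\cdot,s)$.
\end{condition}

Any nonsingular covariance of $Y$ reduces to $I_d$ by a linear change of parameter. Only measurability of $C$ in $x$ is required.

\begin{theorem}\label{T:iff}
Under Assumptions \ref{A1}--\ref{A3}, the following are equivalent.
\begin{itemize}
\item[(a)] The double bootstrap is valid on a set of $h$ of positive Lebesgue measure.
\item[(b)] The double bootstrap is valid at every $h$.
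\item[(c)] $H_h$ does not depend on $h$.
\item[(d)] There is an increasing homeomorphism $H$ of $[0,1]$ such that, for a.e.\ $x$,
\begin{equation}\label{eq}
C(x,s)=H\big((\phi*C(\cdot,s))(x)\big)\quad\text{for all }s\in\R.
\end{equation}
\end{itemize}
In that case $H_h=H$ and $p_2=C(Y,T)$ a.s.
\end{theorem}

\pf The conditional cdf of $p_1$ given $Y=x$ is $K_x:=C(x,\cdot)\circ F(x,\cdot)^{-1}$, so
\begin{equation}\label{HK}
H_h(\alpha)=\int\phi(h-x)K_x(\alpha)\,dx.
\end{equation}
Both $K_x$ and $H_h$ are increasing homeomorphisms of $[0,1]$. Under (d), $K_x=H$ for a.e.\ $x$, which gives (c) and the last sentence of the theorem. Theorem \ref{T:limit} shows that (c) implies (b), and (b) implies (a).

Assume (a). We have $\Pi_h(p_2\le\alpha)=\int\phi(h-x)K_x(H_x^{-1}(\alpha))\,dx$. Thus (\ref{complete}) gives $K_x(H_x^{-1}(\alpha))=\alpha$ for a.e.\ $x$, first for all rational $\alpha$ and then for all $\alpha$ by continuity. That is, $K_x=H_x$ for a.e.\ $x$. By (\ref{HK}), the bounded function $f(h):=H_h(\alpha)$ satisfies $f=\phi*f$. Iterating, $f$ equals its convolution with the $N(0,kI_d)$ density, so $|\nabla f|\le k^{-1/2}$ for every $k$. Hence $H_h$ equals a fixed $H$, and $K_x=H$ for a.e.\ $x$. This is (d).\qed

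\begin{remark}
The step leading to $K_x=H_x$ is the classical argument by Neyman structure, which Tuvaandorj (2026) applies to prepivoting. The step after it is the Gaussian case of the theorem of Choquet and Deny (1960). It removes the dependence of $H$ on $x$, which makes (\ref{eq}) translation invariant and allows the analysis below.
\end{remark}

\subsection{The role of the dimension}

By Theorem \ref{T:iff}, a valid statistic amounts to an ordered family of solutions of (\ref{AC}) whose graphs fill $\R^d\times(0,1)$. It is equivariant when this family is closed under translations. In low dimension that is automatic.

\begin{theorem}\label{T:low}
Let Assumptions \ref{A1}--\ref{A3} hold with $d\le3$. Then (a)--(d) of Theorem \ref{T:iff} hold if and only if the limit model is equivariant. In that case $T=\Psi_Y(V)$ for an action $\Psi$ and a variable $V$ that is independent of $Y$ and has a law free of $h$.
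\end{theorem}

The proof is in Appendix \ref{app:low}. It needs no smoothness or shape condition on $H$.

\begin{remark}
Theorem \ref{T:low} shows exactly how far the shift model can be enlarged. The stabilizer $\{x:\Psi_x(s)=s\}$ is a closed subgroup. It contains $x/k$ whenever it contains $x$, because a periodic point of an increasing map is fixed. It is therefore a linear subspace. The quotient injects continuously into $\R$ and so has dimension zero or one. Thus the line splits into fixed points and open intervals, and on each interval the action is a linear shift $s\mapsto s+a\cdot x$ in a suitable coordinate. The vector $a$ may differ between intervals.
\end{remark}

In high dimension the valid class is larger than the equivariant class.

\begin{theorem}\label{T:high}
Let $d\ge9$ and $m\in(0,1)$. There is a limit model that satisfies Assumption \ref{A3} with jointly continuous $C$, is not equivariant under any action, and solves (\ref{eq}) with $H(\alpha)=\Phi(\Phi^{-1}(\alpha)/m)$. Under Assumptions \ref{A1} and \ref{A2} it satisfies, for every $h$,
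\[
\hat p_n\to_d\Phi(m\Phi^{-1}(U_{[0,1]})),\qquad\tilde p_n\to_dU_{[0,1]}.
\]
\end{theorem}

The proof is in Appendix \ref{app:high}. The limit of $\hat p_n$ is the one that CGNZ obtain for Gaussian shifts in their Corollary A.1.

\subsection{Nonlinear additive bias and further iteration}

We now drop sufficiency and allow any number of bootstrap levels. For $k\ge1$, let $H_h^{(k)}$ be the cdf of $p_k$ under $\Pi_h$, and put $p_{k+1}:=H_Y^{(k)}(p_k)$. Thus $p_k$ is the $k$-fold bootstrap p-value in the limit model.

\begin{condition}\label{A4}
Under $\Pi_h$, $Y=h+\eta$ and $T=V+g(Y)$, where $g$ is Borel and $(V,\eta)$ is centered normal with a fixed nonsingular covariance matrix. Moreover, $F(x,\cdot)$ is the cdf of $T$ under $\Pi_x$.
\end{condition}

\begin{theorem}\label{T:add}
Let Assumption \ref{A4} hold, with $d$ arbitrary, and suppose that either
\begin{itemize}
\item[(i)] $V$ and $\eta$ are independent and $k=2$; or
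\item[(ii)] $g(y)=a\cdot y+g_0(y)$, where $g_0$ is bounded and continuous at almost every point, and $k\ge2$.
\end{itemize}
If $g$ is a.e.\ equal to an affine function, then $p_k\sim U_{[0,1]}$ for every $h$. Otherwise $p_k$ is non-uniform for almost every $h$.
\end{theorem}

The proof is in Appendix \ref{app:add}. In case (ii) the idea is that, far in the tail, the critical values of every iterate are locally almost affine in $Y$. They therefore cannot offset a nonlinear $g$.

\section{Examples continued}\label{sec:ex2}

\begin{lemma}\label{L:ex}
In both examples (under the null hypothesis in the second), Assumptions \ref{A1} and \ref{A2} hold with $F(x,\cdot)$ the cdf of $T$ under $\Pi_x$. For each $k$, the $k$-fold bootstrap p-value converges in distribution to $p_k$.
\end{lemma}

\pf By the Lindeberg--Feller theorem, $(V_n,\hat h_n-h)$ converges to a nonsingular centered normal vector $(V,\eta)$. Since $T_n$ is an a.e.\ continuous function of $(V_n,\hat h_n)$, the pair $(T_n,\hat h_n)$ converges to a law $\Pi_h$. The law of $(V,Y)$ has a positive density and is continuous in $h$ in total variation. By induction, $T,p_1,p_2,\dots$ are continuous and strictly increasing in $V$ given $Y$. Hence $F$ and all $H^{(k)}$ are jointly continuous, and $p_k$ is a continuous function of $(T,Y)$.

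The bootstrap errors are normal and $S_{WW}$ is fixed. So the bootstrap law of $(T_n^*,\hat h_n^*)$ is exactly $\Pi_{\hat h_n}$, and likewise at each later level. Thus Assumption \ref{A2} holds with zero remainders, and the $k$-fold p-value is $p_k$ evaluated at $(T_n,\hat h_n)$.\qed

\subsection{Inference after data-dependent averaging or shrinkage}

Assumption \ref{A4} holds in Section \ref{sec:exA}. For each estimator in (\ref{three}), $u-\psi(u)$ is bounded, is a.e.\ continuous, and equals $u$ near the origin. For the lasso, boundedness and the behavior near the origin follow from the first-order conditions. If $S_{xZ}\ne0$, then $g$ is bounded and not a.e.\ constant, so it is not affine. By Theorem \ref{T:add}(ii), for almost every $h$ the iterated bootstrap is invalid at every depth $k\ge2$.

CGNZ (Remark B.1) allow random averaging weights that are constant in the limit. Mallows averaging shows that this restriction cannot be dropped, even with further iteration.

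\subsection{Tests with the null hypothesis imposed}

In Section \ref{sec:exB}, $V\sim N(0,1)$ is independent of $Y\sim N(h,I_d)$. Assumption \ref{A3} therefore holds with $C(u,\cdot)=\Phi\circ t(u,\cdot)^{-1}$. By Theorem \ref{T:add}(i), the double bootstrap of the score statistic is valid if and only if $S_{xZ}\psi$ is a.e.\ affine. No boundedness is needed, so sign-constrained estimators are covered as well.

For general $t$ and at most three controls, Theorem \ref{T:low} lists all valid statistics: up to null sets, $t(u,v)=\Psi_u(t_0(v))$ for an action $\Psi$ and an increasing homeomorphism $t_0$. With nine or more controls, take $C$ from Theorem \ref{T:high} and set $t(u,v):=C(u,\cdot)^{-1}(\Phi(v))$. This statistic is not of that form, and its double bootstrap test is valid. With normal errors the test is exact for each $n$.

\section{Concluding remarks}\label{sec:conc}

For a bootstrap generated from an asymptotically normal and sufficient estimator, equation (\ref{eq}) is the exact condition for prepivoting to work. It reduces to equivariance when $d\le3$ and is strictly weaker when $d\ge9$.

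Three questions remain. For $4\le d\le8$, Theorem \ref{T:iff} applies, but we have not determined whether validity forces equivariance. Without sufficiency, we have proved necessity only for the additive models of Theorem \ref{T:add}. Finally, our sufficient conditions allow general limit distributions, whereas the converse results assume that $Y$ is normal.

\section*{References}
\begin{description}
\item \textsc{Ambrosio, L., and X.\ Cabr\'e} (2000). Entire solutions of semilinear elliptic equations in $\R^3$ and a conjecture of De Giorgi. \emph{Journal of the American Mathematical Society} 13, 725--739.
\item \textsc{Beran, R.} (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} 74, 457--468.
\item \textsc{Beran, R.} (1988). Prepivoting test statistics: A bootstrap view of asymptotic refinements. \emph{Journal of the American Statistical Association} 83, 687--697.
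\item \textsc{Beran, R.} (1997). Diagnosing bootstrap success. \emph{Annals of the Institute of Statistical Mathematics} 49, 1--24.
\item \textsc{Bombieri, E., E.\ De Giorgi, and E.\ Giusti} (1969). Minimal cones and the Bernstein problem. \emph{Inventiones Mathematicae} 7, 243--268.
\item \textsc{Cabr\'e, X.} (2020). Calibrations and null-Lagrangians for nonlocal perimeters and an application to the viscosity theory. \emph{Annali di Matematica Pura ed Applicata} 199, 1979--1995.
\item \textsc{Cabr\'e, X., I.U.\ Erneta, and J.-C.\ Felipe-Navarro} (2023). A Weierstrass extremal field theory for the fractional Laplacian. \emph{Advances in Calculus of Variations}, doi:10.1515/acv-2022-0099.
\item \textsc{Cavaliere, G., S.\ Gon\c{c}alves, M.\O.\ Nielsen, and E.\ Zanelli} (2024). Bootstrap inference in the presence of bias. \emph{Journal of the American Statistical Association} 119, 2908--2918.
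\item \textsc{Cavaliere, G., S.\ Gon\c{c}alves, M.\O.\ Nielsen, and E.\ Zanelli} (2025). Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566.
\item \textsc{Choquet, G., and J.\ Deny} (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{Comptes Rendus de l'Acad\'emie des Sciences} 250, 799--801.
\item \textsc{del Pino, M., M.\ Kowalczyk, and J.\ Wei} (2011). On De Giorgi's conjecture in dimension $N\ge9$. \emph{Annals of Mathematics} 174, 1485--1569.
\item \textsc{De Philippis, G., and E.\ Paolini} (2009). A short proof of the minimality of Simons cone. \emph{Rendiconti del Seminario Matematico della Universit\`a di Padova} 121, 233--241.
\item \textsc{Ghoussoub, N., and C.\ Gui} (1998). On a conjecture of De Giorgi and some related problems. \emph{Mathematische Annalen} 311, 481--491.
\item \textsc{Hamel, F., X.\ Ros-Oton, Y.\ Sire, and E.\ Valdinoci} (2017). A one-dimensional symmetry result for a class of nonlocal semilinear equations in the plane. \emph{Annales de l'Institut Henri Poincar\'e C} 34, 469--482.
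\item \textsc{Hjort, N., and G.\ Claeskens} (2003). Frequentist model average estimators. \emph{Journal of the American Statistical Association} 98, 879--899.
\item \textsc{Jerison, D., and R.\ Monneau} (2004). Towards a counter-example to a conjecture of De Giorgi in high dimensions. \emph{Annali di Matematica Pura ed Applicata} 183, 439--467.
\item \textsc{Liu, Y., K.\ Wang, and J.\ Wei} (2017). Global minimizers of the Allen--Cahn equation in dimension $n\ge8$. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 108, 818--840.
\item \textsc{Pacard, F., and J.\ Wei} (2013). Stable solutions of the Allen--Cahn equation in dimension 8 and minimal cones. \emph{Journal of Functional Analysis} 264, 1131--1167.
\item \textsc{Savin, O.} (2009). Regularity of flat level sets in phase transitions. \emph{Annals of Mathematics} 169, 41--78.
\item \textsc{Savin, O., and E.\ Valdinoci} (2013). Some monotonicity results for minimizers in the calculus of variations. \emph{Journal of Functional Analysis} 264, 2469--2496.
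\item \textsc{Tuvaandorj, P.} (2026). Bootstrap likelihood ratio tests: Quotient geometry and conditional inference. arXiv:2611.37598.
\end{description}

\appendix

\section{Proof of Theorem \ref{T:low}}\label{app:low}

Equivariance implies validity by Corollary \ref{C:equi}. For the converse, assume (\ref{eq}) and change $C$ on a null set of $x$ so that $C=H\circ F$ everywhere. Then $C$ is jointly continuous, and so is the quantile function $Q(x,a):=C(x,\cdot)^{-1}(a)$, $a\in(0,1)$. Fix $s$ and put $u:=C(\cdot,s)$. We show that every translate of $u$ has the form $C(\cdot,s')$.

Step 1 is a calibration argument in the spirit of Cabr\'e (2020) and Cabr\'e, Erneta, and Felipe-Navarro (2023). The use of quadratic energy growth comes from Ambrosio and Cabr\'e (2000), and the deformation in Step 3 from Savin and Valdinoci (2013).

\head{Step 1: An energy identity} Let $W(v):=\int_0^v(H^{-1}(a)-a)\,da$ and $\Omega_R:=\R^{2d}\setminus(B_R^c\times B_R^c)$. For measurable $w:\R^d\to[0,1]$ define
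\begin{align*}
E_R(w)&:=\frac14\iint_{\Omega_R}\phi(x-y)(w(x)-w(y))^2\,dx\,dy+\int_{B_R}W(w(x))\,dx,\\
I_R(w)&:=\iint_{\Omega_R}\phi(x-y)\,\big|\{(a,b):a<w(x),\ b\ge w(y),\ Q(x,a)>Q(y,b)\}\big|\,dx\,dy,
\end{align*}
where $|\cdot|$ is Lebesgue measure on $(0,1)^2$. We claim that
\begin{equation}\label{calib}
E_R(w)-E_R(u)=I_R(w)\ge0\quad\text{whenever }w=u\text{ outside }B_R.
\end{equation}
Write $\chi:=\I_{\{a<w(x)\}}$, $\chi':=\I_{\{b<w(y)\}}$, and $\sigma:=\operatorname{sign}(Q(x,a)-Q(y,b))$. Ties have measure zero, so by symmetry
\[
I_R(w)=\frac14\iint_{\Omega_R}\phi(x-y)\int_0^1\!\!\int_0^1\{|\chi-\chi'|+\sigma(\chi-\chi')\}\,da\,db\,dx\,dy.
\]
For the two terms in braces we have
\begin{align*}
\int_0^1\!\!\int_0^1|\chi-\chi'|\,da\,db&=(w(x)-w(y))^2+w(x)(1-w(x))+w(y)(1-w(y)),\\
\int_{\R^d}\phi(x-y)\int_0^1\sigma\,db\,dy&=2F(x,Q(x,a))-1=2H^{-1}(a)-1.
\end{align*}
Subtract the same expression for $u$, using that $\sigma$ is antisymmetric and $w=u$ outside $B_R$. Since
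\[
\tfrac12v(1-v)+\tfrac12\int_0^v(2H^{-1}(a)-1)\,da=W(v),
\]
we obtain $I_R(w)-I_R(u)=E_R(w)-E_R(u)$. Finally $I_R(u)=0$, because $a<u(x)$ and $b\ge u(y)$ imply $Q(x,a)<s\le Q(y,b)$. This proves (\ref{calib}).

\head{Step 2: Energy growth} Let $e(x):=\int\phi(x-y)(u(x)-u(y))^2dy$. Apply (\ref{calib}) with $w$ equal on $B_R$ to a constant that minimizes $W$ over $[0,1]$. For $R\ge1$ this gives
\[
\int_{B_R}e\le2\int_{B_R}\int_{B_R^c}\phi(x-y)\,dy\,dx\le cR^{d-1}\le cR^2.
\]
This is the only use of $d\le3$. For $|z|\le1$, averaging over an intermediate point in the unit ball about $x$ gives $(u(x+z)-u(x))^2\le c(e(x)+e(x+z))$. Splitting a general $z$ into $\lceil|z|\rceil$ equal steps then gives $\int_{B_R}(u(x+z)-u(x))^2dx\le c(1+|z|)^4R^2$. Summing over dyadic annuli,
\begin{equation}\label{dyadic}
\int_{B_R}\frac{(u(x+z)-u(x))^2}{(1+|x|)^2}\,dx\le c(1+|z|)^4\log R,\qquad R\ge2.
\end{equation}

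\head{Step 3: Translation costs little energy} Fix $v\in\R^d$. Let $\zeta(x):=\zeta_0(\log|x|/\log R)$, where $\zeta_0$ is smooth, equals one on $(-\infty,1/2]$, and vanishes on $[1,\infty)$. For large $R$ we have $|v|\sup|\nabla\zeta|\le1/2$. The maps $x\mapsto x\pm v\zeta(x)$ are then diffeomorphisms equal to the identity outside $B_R$. Define $w_\pm$ by $w_\pm(x\pm v\zeta(x))=u(x)$. A change of variables gives
\[
E_R(w_\pm)=\frac14\iint_{\Omega_R}k_{\pm1}(x,y)(u(x)-u(y))^2\,dx\,dy+\int_{B_R}W(u)(1\pm v\cdot\nabla\zeta)\,dx,
\]
where
\[
k_\theta(x,y):=\phi\big(x-y+\theta v(\zeta(x)-\zeta(y))\big)(1+\theta v\cdot\nabla\zeta(x))(1+\theta v\cdot\nabla\zeta(y)).
\]
Put $z:=y-x$, and let $\ell$ be the maximum of $|\nabla\zeta|$ on the segment from $x$ to $y$. For $|\theta|\le1$ the argument of $\phi$ has norm between $|z|/2$ and $3|z|/2$, so $|\partial_\theta^2k_\theta|\le c\ell^2e^{-|z|^2/16}$. Also $\ell\le c(1+|z|)/((1+|x|)\log R)$, and $\ell=0$ unless $|x|\le R+|z|$. The terms with $W$ cancel in $E_R(w_+)+E_R(w_-)-2E_R(u)$. Hence, by (\ref{calib}) and (\ref{dyadic}),
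\[
I_R(w_+)+I_R(w_-)\le\frac{c}{(\log R)^2}\int e^{-|z|^2/16}(1+|z|)^6\log(R+|z|)\,dz\to0.
\]

\head{Step 4: The action} Let $w:=u(\cdot-v)$. On any fixed ball, $w_+=w$ for large $R$. Since $I_R(w_+)\to0$, the open set
\[
\{(x,a,y,b):a<w(x),\ b>w(y),\ Q(x,a)>Q(y,b)\}
\]
has measure zero, so it is empty. Thus $Q(x,w(x))\le Q(y,w(y))$ for all $x,y$, and $Q(x,w(x))$ is constant. Evaluating at $x=v$ shows that the constant is $\Psi_v(s):=Q(v,C(0,s))$. We have proved
\[
C(x-v,s)=C(x,\Psi_v(s))\quad\text{for all }x,v,s.
\]
The map $\Psi$ is jointly continuous and increasing in $s$, and the display gives the group law. It also gives $C(x,\Psi_x(s))=C(0,s)$. Hence $V:=\Psi_{-Y}(T)$ has conditional cdf $C(0,\cdot)$ given $Y$. Under $\Pi_h$ we can therefore write $(T,Y)=(\Psi_h(\Psi_\eta(V)),h+\eta)$, with $\eta\sim N(0,I_d)$ independent of $V$. This is equivariance.\qed

\section{Proof of Theorem \ref{T:high}}\label{app:high}

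We build barriers on both sides of the Simons cone in $\R^8$, and then use a ninth variable to obtain a full ordered family of solutions. The geometry goes back to Bombieri, De Giorgi, and Giusti (1969). Our explicit surfaces are a variant of those of De Philippis and Paolini (2009). For the Laplacian, solutions near this cone were built by Pacard and Wei (2013) and used as barriers by Liu, Wang, and Wei (2017). Adding a monotone variable is an idea of Jerison and Monneau (2004).

Put $\sigma^2:=m^2/(1-m^2)$, $G_0(b):=\Phi(b/\sigma)$, and $G_1(b):=\Phi(mb/\sigma)$. For $N\sim N(0,1)$ we have $EG_0(b+N)=G_1(b)$, and $H(G_1)=G_0$. Moreover,
\begin{equation}\label{Hprime}
H'(G_1(b))=G_0'(b)/G_1'(b)=m^{-1}e^{-\mu b^2},\qquad\mu:=(1-m^2)/(2\sigma^2).
\end{equation}
Extend $H$ to $\R$ by the constants 0 and 1. Then $H'$ is bounded and uniformly continuous, and $H(1-v)=1-H(v)$.

Let $\cT w:=H(\phi*w)$, and call $w$ a solution if $w=\cT w$. The functions $0$, $1$, and $G_0(x_1-\tau)$ are solutions. On measurable functions with values in $[0,1]$, $\cT$ commutes with pointwise limits, and the functions $\cT w$ have a common Lipschitz constant. For such functions we also have the comparison principle
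\begin{equation}\label{comp}
w\le\tilde w\quad\Longrightarrow\quad\cT w<\cT\tilde w\text{ everywhere, unless }w=\tilde w\text{ a.e.}
\end{equation}

For $x=(x_+,x_-)\in\R^4\times\R^4$ write
\[
r:=|x|,\qquad a:=(|x_+|+|x_-|)/\sqrt2,\qquad b:=(|x_+|-|x_-|)/\sqrt2.
\]
Then $r/\sqrt2\le a\le r$, and $b$ is the signed distance to the cone $\{|x_+|=|x_-|\}$. The symbol $\tilde O$ denotes a bound up to a power of $\log r$. Below, $Z\sim N(0,I_8)$. The event $|Z|>\log r$ contributes less than any power of $1/r$ to each expectation, so we use Taylor expansions only on its complement.

\subsection{An approximate solution along the cone}

\begin{lemma}\label{L:cone}
There are odd polynomials $\pi_2,\pi_3,\pi_4$ such that, with
\[
A(b,a):=G_0(b)+G_0'(b)\sum_{j=2}^4\max(a,1)^{-j}\pi_j(b),\qquad w_0(x):=A(b(x),a(x)),
\]
we have $\cT w_0-w_0=\tilde O(r^{-5})$ as $r\to\infty$, uniformly on $|b|\le2\log r$.
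\end{lemma}

\pf By rotation invariance, take $x_+$ and $x_-$ along the first axes of the two copies of $\R^4$. Let $\chi_+:=Z_2^2+Z_3^2+Z_4^2$ and $\chi_-:=Z_6^2+Z_7^2+Z_8^2$. The squared norms of the two blocks of $x+Z$ are $((a+b)/\sqrt2+Z_1)^2+\chi_+$ and $((a-b)/\sqrt2+Z_5)^2+\chi_-$. Hence $b(x+Z)$ and $1/a(x+Z)$ have expansions in powers of $1/a$ through order four, with coefficients polynomial in $(b,Z)$ and remainders $\tilde O(a^{-5})$. They begin
\[
b(x+Z)=b+N+\frac{\chi_+-\chi_-}{2a}+\cdots,\qquad\frac1{a(x+Z)}=\frac1a+\cdots,\qquad N:=\frac{Z_1-Z_5}{\sqrt2}.
\]
Insert these in $A$ and expand about $b+N$. Every term after $G_0(b+N)$ is a power of $1/a$ times a polynomial in $(b,Z)$ times $G_0'(b+N)$. Completing the square shows that, for a polynomial $\pi$,
\[
E[(\pi G_0')(b+N)]=G_1'(b)\,M\pi(b),\qquad M\pi(b):=E\pi(m^2b+mN).
\]
Integrating first over the part of $Z$ independent of $N$, we get
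\[
\phi*w_0=G_1(b)+G_1'(b)\theta+\tilde O(a^{-5}),\qquad\theta:=\sum_{j=2}^4a^{-j}(M\pi_j+\varpi_j)(b).
\]
Here $\varpi_j$ is a polynomial that depends only on the $\pi_i$ with $i<j$. There is no term of order $1/a$, because $\chi_+-\chi_-$ has mean zero and is independent of $N$. If the $\pi_i$ are odd, exchanging $x_+$ and $x_-$ turns $w_0$ into $1-w_0$. The same then holds for $\phi*w_0$, so each $\varpi_j$ is odd by uniqueness of the expansion.

Since $\theta=\tilde O(a^{-2})$, every point between $G_1(b)$ and $G_1(b)+G_1'(b)\theta$ equals $G_1(\tilde b)$ with $|\tilde b-b|\le2|\theta|$, and $G_1'(\tilde b)/G_1'(b)\to1$. Differentiating (\ref{Hprime}) shows that $H''(G_1)(G_1')^2=-2\mu bG_0'$ and that $H'''(G_1)(G_1')^3$ is bounded. As $H$ is Lipschitz,
\[
\cT w_0=G_0(b)+G_0'(b)(\theta-\mu b\theta^2)+\tilde O(a^{-5}).
\]
It therefore suffices to solve, in turn,
\[
(I-M)\pi_2=\varpi_2,\qquad(I-M)\pi_3=\varpi_3,\qquad(I-M)\pi_4=\varpi_4-\mu b\pi_2^2.
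\]
The right sides are odd. On odd polynomials, $I-M$ is triangular with nonzero diagonal entries $1-m^{2j}$, $j=1,3,\dots$. So odd solutions exist.\qed

\subsection{Barriers}

Let $\bar w:=\min\{1,\max\{0,w_0\}\}$. This function is even, and $\bar w(x_-,x_+)=1-\bar w(x_+,x_-)$.

\begin{lemma}\label{L:barrier}
There are $\Lambda_0$ and functions $u^\Lambda:\R^8\to[0,1]$, $\Lambda\ge\Lambda_0$, jointly continuous in $(x,\Lambda)$, such that $\cT u^\Lambda<u^\Lambda$, $u^\Lambda\ge\bar w$, $u^\Lambda=1$ on $B_{\Lambda/2}$, and $\inf u^\Lambda=0$.
\end{lemma}

\pf \textsc{Step 1: The surfaces}. Let $q:=|x_+|^2-|x_-|^2$ and $f:=qr^{3/2}$. Then $|\nabla f|^2=4r^5+\frac{33}4q^2r$ and $\Delta f=\frac{69}4qr^{-1/2}$. On $r=1$ we have $\nabla f\cdot\nabla r=\frac72q$ and $\nabla f\cdot\nabla q=4+3q^2$. These give
\begin{equation}\label{mc}
\operatorname{div}\frac{\nabla f}{|\nabla f|}=\frac{q\,(1+\frac{825}8q^2)}{(4+\frac{33}4q^2)^{3/2}}\qquad\text{on }r=1.
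\end{equation}
For $\epsilon\ge0$, let $\delta(\cdot,\epsilon)$ be the signed distance to $\{f=-\epsilon\}$, positive where $f>-\epsilon$. Thus $\delta(\cdot,\epsilon)\ge\delta(\cdot,0)=b$. Since $\nabla f\ne0$ away from the origin, $\delta$ is jointly smooth near the compact set
\[
K:=\{(y,\epsilon):|y|=1,\ \epsilon=-f(y)\ge0\}.
\]
On $K$, the Laplacian $\Delta\delta$ equals (\ref{mc}) with $q=-\epsilon\in[-1,0]$. Hence
\begin{equation}\label{neg}
\Delta\delta\le-\epsilon/43\quad\text{on }K,
\end{equation}
and $\Delta b=0$ on the cone away from its vertex.

Put $\rho:=\delta(\cdot,\Lambda^{7/2})$, $w:=A(\rho,a)$, and $\omega:=\Lambda^{7/2}r^{-9/2}$. For a given $x$ write $y:=x/r$ and $\epsilon:=(\Lambda/r)^{7/2}$, so that $\omega(x)=\epsilon/r$. By homogeneity, $\rho(x+z)=r\delta(y+z/r,\epsilon)$.

\head{Step 2: The main estimate} We claim that, uniformly on $r\ge\Lambda/2$ as $\Lambda\to\infty$,
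\begin{equation}\label{main}
\phi*w=G_1(\rho)+o(1),\qquad\cT w\le w-\tfrac1{100}G_0'(\rho)\,\omega+o(\omega).
\end{equation}
Note that $\tilde O(r^{-5})=o(\omega)$. It suffices to prove (\ref{main}) along sequences of pairs $(\Lambda,x)$. After passing to a subsequence, one of three cases applies.

\emph{Case 1: $|\rho(x)|>\log r$.} The function $\rho$ is 1-Lipschitz, and
\begin{equation}\label{tail}
|A(b,a)-\I_{\{b>0\}}|\le ce^{-b^2/(4\sigma^2)}.
\end{equation}
So at $x$ the values of $w$, $\phi*w$, $\cT w$, and $G_1(\rho)$ are all within $O(r^{-5})$ of $\I_{\{\rho>0\}}$. Since $G_0'(\rho)\to0$, (\ref{main}) follows.

\emph{Case 2: $|\rho(x)|\le\log r$, and $\epsilon$ stays away from zero.} Now $\delta(y,\epsilon)\to0$, so $(y,\epsilon)$ approaches $K$. Hence $D^j\rho=O(r^{1-j})$, $j\ge1$, within distance $\log r$ of $x$. Let $\nu:=\nabla\rho(x)$. Because $|\nabla\rho|=1$, we have $D^2\rho(x)\nu=0$. Thus $Z^\top D^2\rho(x)Z$ is independent of $\nu\cdot Z$. Using $w=G_0(\rho)+O(r^{-2})$ near $x$, Taylor's formula gives
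\begin{equation}\label{first}
\phi*w(x)=G_1(\rho)+\tfrac12G_1'(\rho)\Delta\rho+\tilde O(r^{-2}).
\end{equation}
By (\ref{Hprime}) and the uniform continuity of $H'$, $\cT w=w+\frac12G_0'(\rho)\Delta\rho+o(1/r)$ at $x$. By (\ref{neg}), $\Delta\rho\le(-1/43+o(1))\omega$. As $1/r=O(\omega)$, (\ref{main}) follows.

\emph{Case 3: $|\rho(x)|\le\log r$ and $\epsilon\to0$.} Formula (\ref{first}) still holds and gives the first part of (\ref{main}). For the second part we compare with $w_0$. The point $y$ approaches the cone. Smoothness of $\delta$ in $\epsilon$ gives $D^j(\rho-b)=O(\epsilon r^{1-j})$, $0\le j\le3$, on a ball of radius $cr$ about $x$. Let
\[
\tilde x:=x+(\rho(x)-b(x))\nabla b(x).
\]
Then $b(\tilde x)=\rho(x)$, $a(\tilde x)=a(x)$, and $|\tilde x-x|=O(\epsilon r)$. In particular $w_0(\tilde x)=w(x)$, and Lemma \ref{L:cone} applies at $\tilde x$.

Choose a rotation $S=I+O(\epsilon)$ with $S\nu=\nabla b(\tilde x)$, and put $J:=D^2\rho(x)-S^\top D^2b(\tilde x)S$. Then $J=O(\omega)$ and $J\nu=0$. For $|z|\le\log r$,
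\[
\rho(x+z)-b(\tilde x+Sz)=\tfrac12z^\top Jz+O(\epsilon r^{-2}|z|^3),\qquad a(x+z)-a(\tilde x+Sz)=O(\epsilon|z|).
\]
Both $\rho(x+z)$ and $b(\tilde x+Sz)$ equal $\rho(x)+\nu\cdot z+O(|z|^2/r)$. Also $\partial_bA=G_0'+O(r^{-2})$ and $\partial_aA=O(r^{-3})$. The mean value theorem therefore gives
\[
w(x+z)-w_0(\tilde x+Sz)=\tfrac12G_0'(\rho(x)+\nu\cdot z)\,z^\top Jz+\tilde O(\omega/r).
\]
Taking expectations at $z=Z$, and using $J\nu=0$,
\[
\phi*w(x)=\phi*w_0(\tilde x)+\tfrac12G_1'(\rho)\operatorname{tr}J+o(\omega).
\]
Now apply $H$, using (\ref{first}), (\ref{Hprime}), and Lemma \ref{L:cone}. This gives
\[
\cT w(x)=w(x)+\tfrac12G_0'(\rho)\operatorname{tr}J+o(\omega).
\]
By scaling, $\operatorname{tr}J=\Gamma(y,\epsilon)/r$, where
\[
\Gamma(y,\epsilon):=\Delta\delta(y,\epsilon)-(\Delta b)\big(y+(\delta(y,\epsilon)-b(y))\nabla b(y)\big).
\]
This function is smooth near $K\cap\{\epsilon=0\}$ and vanishes at $\epsilon=0$. So $\Gamma/\epsilon$ extends continuously to $\epsilon=0$. On $K$ the second term of $\Gamma$ is zero, and (\ref{neg}) gives $\Gamma/\epsilon\le-1/43$ there, including at $\epsilon=0$ by continuity. Hence $\operatorname{tr}J\le(-1/43+o(1))\omega$, and (\ref{main}) is proved.

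\head{Step 3: The barrier} By (\ref{Hprime}), $H'(G_1(b))\le1/2$ outside a compact interval. We can therefore fix $\kappa>0$ so small that
\[
\kappa H'(G_1(b))-\tfrac1{100}G_0'(b)\le\kappa/2\quad\text{for all }b.
\]
Define $u^\Lambda:=\min\{1,w+\kappa\omega\}$, which is jointly continuous. We check the four properties for large $\Lambda$.

Since $|f|\le r^{7/2}$, on $B_{\Lambda/2}$ we have $\rho\ge\Lambda/2$ and $\omega\ge1/\Lambda$. So $u^\Lambda=1$ there by (\ref{tail}).

For large $a$, the function $A(\cdot,a)$ is increasing on $[-\log a,\log a]$. With (\ref{tail}), this gives $A(b',a)\ge\max\{0,A(b,a)\}-O(a^{-5})$ whenever $b'\ge b$. Since $\rho\ge b$, we get $u^\Lambda\ge\bar w\ge0$.

Along $x_+=0$, $|x_-|\to\infty$, we have $\rho\to-\infty$ and $\omega\to0$. So $\inf u^\Lambda=0$, and hence $\cT u^\Lambda<1$ everywhere by (\ref{comp}).

Finally, $\omega$ is superharmonic on $\R^8$ because $9/2\le6$, so $\phi*\omega\le\omega$. On $r\ge\Lambda/2$ we have $\omega=O(1/\Lambda)$, and (\ref{main}) gives
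\[
\cT u^\Lambda\le H(\phi*w+\kappa\omega)=\cT w+\kappa\omega H'(G_1(\rho))+o(\omega)\le w+\tfrac12\kappa\omega+o(\omega)<w+\kappa\omega.
\]
Thus $\cT u^\Lambda<u^\Lambda$ everywhere.\qed

Put $u^+:=u^{\Lambda_0}$ and $u^-(x_+,x_-):=1-u^+(x_-,x_+)$.

\begin{lemma}\label{L:trap}
If $w:\R^8\to[0,1]$ satisfies $w=\cT w$ on $B_R$ and $w=\bar w$ outside $B_R$, then $u^-\le w\le u^+$.
\end{lemma}

\pf Consider the set of $\Lambda\ge\Lambda_0$ for which $w\le u^\Lambda$ on $B_R$, and hence everywhere. It is closed and contains all large $\Lambda$. It is also relatively open, because for such $\Lambda$ we have $w=\cT w\le\cT u^\Lambda<u^\Lambda$ on the compact set $B_R$. So it contains $\Lambda_0$. The lower bound follows by applying this to $1-w(x_-,x_+)$.\qed

\subsection{The family of solutions}

Write points of $\R^9$ as $(x,z)\in\R^8\times\R$. Given integers $R,L\ge1$, prescribe values outside the cylinder $B_R\times\R$ as follows: $0$ for $z<-L$, $\bar w(x)$ for $|z|\le L$, and $1$ for $z>L$. Start from zero inside the cylinder, and repeatedly replace the inside values by those of $\cT$ applied to the current function. The iterates increase. Their limit $w_{R,L}$ is even in $x$, is nondecreasing in $z$, and solves the equation in the cylinder.

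As $z\to+\infty$, $w_{R,L}(\cdot,z)$ tends to a function $w_\infty$ on $\R^8$ that equals one outside $B_R$ and solves the equation on $B_R$. In particular it is positive and continuous on $B_R$. The set of $\tau$ for which $G_0(x_1-\tau)\le w_\infty$ on $B_R$ is nonempty and closed, and it is open by (\ref{comp}). So it is all of $\R$, and $w_\infty=1$. In the same way, the limit as $z\to-\infty$ is zero.

Fix $R$ and let $L\to\infty$. By the common Lipschitz bound, a subsequence of $w_{R,L}$ converges locally uniformly in the cylinder. The limit is nondecreasing in $z$ and solves the equation there, with outside values $\bar w(x)$. Its own limits as $z\to\pm\infty$ satisfy the hypotheses of Lemma \ref{L:trap}, so it lies between $u^-$ and $u^+$. We can therefore choose $L=L(R)$ such that $w_R:=w_{R,L(R)}$ satisfies
\begin{equation}\label{between}
u^--1/R\le w_R(\cdot,0)\le u^++1/R\quad\text{on }B_R.
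\end{equation}

For each rational $\alpha\in(0,1)$, choose $z_{R,\alpha}$ with $w_R(0,z_{R,\alpha})=\alpha$. Along a diagonal subsequence $R\to\infty$, we have $w_R\to u_*$ and $w_R(\cdot,\cdot+z_{R,\alpha})\to u_\alpha$ locally uniformly. The limits are solutions on all of $\R^9$ and are even in $x$, and $u_\alpha(0)=\alpha$. Any two of them are ordered, because any two translates of $w_R$ in $z$ are.

For real $\alpha\in[0,1]$, consider $\sup_{\alpha'<\alpha}u_{\alpha'}$ and $\inf_{\alpha'>\alpha}u_{\alpha'}$ over rational $\alpha'\in(0,1)$, with $\sup\emptyset:=0$ and $\inf\emptyset:=1$. These are ordered solutions that agree at the origin, so they coincide by (\ref{comp}). Call the common function $u_\alpha$. At every point of $\R^9$, the map $\alpha\mapsto u_\alpha$ is then continuous and runs from 0 to 1. It is strictly increasing by (\ref{comp}). Thus
\[
C((x,z),s):=u_{\Phi(s)}(x,z)
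\]
is a jointly continuous conditional cdf. It defines a model satisfying Assumption \ref{A3} and (\ref{eq}). The limits of $\hat p_n$ and $\tilde p_n$ follow from Theorems \ref{T:limit} and \ref{T:iff}.

It remains to exclude equivariance. Since $u_*$ is ordered with every $u_\alpha$, it equals $u_\alpha$ for $\alpha=u_*(0)$. By (\ref{between}), $u^-\le u_*(\cdot,0)\le u^+$. As $\inf u^+=0$ and $\sup u^-=1$, the function $u_*(\cdot,0)$ is not constant. In particular $u_*=C(\cdot,s)$ for some $s\in\R$.

Equivariance would give $F(\cdot+v,s)=F(\cdot,\Psi_{-v}(s))$, and the same for $C=H\circ F$. Then $u_*(\cdot+v)-u_*$ would not change sign. For $v=(x,0)$, evenness shows that its values at $0$ and at $-v$ are opposite. Hence $u_*(x,0)=u_*(0,0)$ for all $x$, a contradiction.

For $d>9$, let $C$ ignore the additional coordinates.\qed

\section{Proof of Theorem \ref{T:add}}\label{app:add}

If $g$ is affine with slope $a$, the model is equivariant under $\Psi_x(s)=s+a\cdot x$. Then $p_2$ is uniform for all $h$, and so $p_k=p_2$ for all $k\ge2$. For the converse, assume that $p_k$ is uniform on a set of $h$ of positive measure. Rescaling $T$, we may assume that $V\sim N(0,1)$.

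\subsection{Case (i)}

After a linear change of parameter, Assumption \ref{A3} holds with $C(x,s)=\Phi(s-g(x))$. The proof that (a) implies (d) in Theorem \ref{T:iff} uses only the limit model. It gives $F(x,s+g(x))=H^{-1}(\Phi(s))$. So the law of $V+g(x+\eta)-g(x)$ is the same for a.e.\ $x$. The characteristic function of $V$ has no zeros, so $g(x+\eta)-g(x)$ has a characteristic function $\kappa(\lambda)$ that is the same for a.e.\ $x$.

Take $\lambda\ne0$ so small that $\kappa(\lambda)\ne0$, and let $f:=e^{i\lambda g}$. Then $\phi*f=\kappa(\lambda)f$ a.e., so $f$ has a smooth version of modulus one. Its Fourier transform satisfies $(e^{-|\xi|^2/2}-\kappa(\lambda))\hat f=0$ as a distribution. Since $\hat f\ne0$, we must have $\kappa(\lambda)=e^{-\mu/2}$ for some $\mu\ge0$. Multiplying by the smooth function $(|\xi|^2-\mu)/(e^{-|\xi|^2/2}-e^{-\mu/2})$ gives $\Delta f=-\mu f$.

Write $f=e^{i\theta}$ with $\theta$ smooth and real. Then $\Delta\theta=0$ and $|\nabla\theta|^2=\mu$, so $\theta$ is affine by Liouville's theorem. Hence $g=\ell_\lambda+2\pi N_\lambda/\lambda$ a.e., with $\ell_\lambda$ affine and $N_\lambda$ integer valued. Apply this to two small values $\lambda,\lambda'$ with irrational ratio. The affine function $\ell_\lambda-\ell_{\lambda'}$ takes values in a countable set a.e., so it is constant. Then $N_\lambda/\lambda-N_{\lambda'}/\lambda'$ is a.e.\ constant, and irrationality forces $N_\lambda$ to be a.e.\ constant.\qed

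\subsection{Case (ii)}

Write $\eta=\varrho V+\eta^\circ$, where $\varrho\in\R^d$ and $\eta^\circ\sim N(0,\Sigma)$ is independent of $V$, with $\Sigma$ nonsingular. Put $W:=T-a\cdot Y=V+g_0(Y)$.

Let $A:\R^d\times\R\to\R$ be continuous, with each $A(y,\cdot)$ an increasing homeomorphism of $\R$. Call $A$ \emph{tail-linear with slope} $\kappa>0$ if, as $z\to+\infty$,
\[
A(y,z)/z\to\kappa,\qquad A(y+u,z+t)-A(y,z)\to\kappa t,
\]
uniformly in $y\in\R^d$ and in bounded $(u,t)$. Composition in the last argument preserves this property and multiplies the slopes. By monotonicity, inversion in the last argument also preserves it and inverts the slope.

\begin{lemma}\label{L:tail}
If $Q$ is tail-linear with slope $\kappa$, then so is
\[
B(h,z):=\Phi^{-1}\big(P(V+g_0(h+\eta)\le Q(h+\eta,z))\big).
\]
\end{lemma}

\pf Continuity and the homeomorphism property hold because $(V,\eta)$ has a positive normal density. All estimates below are uniform in $h$ and in bounded $(u,t)$.

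Let $E_z:=\{(v,y):v+g_0(y)>Q(y,z)\}$ and $L(h,z):=-\log P((V,h+\eta)\in E_z)$. Since $g_0$ is bounded, $E_z$ lies between two half-spaces of the form $\{v>\kappa z+o(z)\}$. Hence
\begin{equation}\label{L0}
L(h,z)=\kappa^2z^2/2+o(z^2).
\end{equation}
Shifting $(V,\eta)$ by $(t,u)$ shifts $(V,\eta^\circ)$ by $(t,u-\varrho t)$. Therefore
\[
P((V+t,h+u+\eta)\in E_z)=E\Big[\I_{\{(V,h+\eta)\in E_z\}}\exp\{tV+(u-\varrho t)^\top\Sigma^{-1}\eta^\circ+O(1)\}\Big].
\]
Fix $\epsilon>0$. The part of this expectation where $V>(\kappa+\epsilon)z$ or $|\eta^\circ|>\epsilon z$ is at most $\exp\{-(\kappa^2/2+\epsilon')z^2\}$ for some $\epsilon'>0$ and large $z$. This follows from normal tail bounds, because $V>\kappa z+o(z)$ on the event and $\eta^\circ$ is independent of $V$. By (\ref{L0}), that part is negligible. On the remaining part the exponent is $\kappa zt+O(\epsilon z)$. Since $\epsilon$ is arbitrary,
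\begin{equation}\label{tilt}
\log P((V+t,h+u+\eta)\in E_z)=-L(h,z)+\kappa zt+o(z).
\end{equation}
Next, $Q(y,z+t)=Q(y,z)+\kappa t+o(1)$ uniformly in $y$. For any $\epsilon>0$ and large $z$, the set $E_{z+t}$ thus lies between the translates of $E_z$ by $\kappa t\pm\epsilon$ in the $v$ direction. So (\ref{tilt}) gives
\[
L(h+u,z+t)=L(h,z)+\kappa^2zt+o(z).
\]
Finally, $B=-\Phi^{-1}(e^{-L})=\sqrt{2L}+o(1)$ as $L\to\infty$. With (\ref{L0}), this proves the lemma.\qed

\head{All iterates are tail-linear} We have $\Phi^{-1}(p_1)=A_1(Y,W)$, where
\[
A_1(y,w):=\Phi^{-1}\big(P(V+a\cdot\eta+g_0(y+\eta)\le w)\big).
\]
Let $\tau>0$ be the standard deviation of $V+a\cdot\eta$. Apply Lemma \ref{L:tail} with $(V+a\cdot\eta)/\tau$ and $g_0/\tau$ in place of $V$ and $g_0$, and with $Q(y,z)=z/\tau$. This shows that $A_1$ is tail-linear.

Suppose that $\Phi^{-1}(p_j)=A_j(Y,W)$ with $A_j$ tail-linear. Let $Q_j$ be its inverse in the last argument, and let $B_j$ be the function that Lemma \ref{L:tail} associates with $Q_j$. Then $H_h^{(j)}(\Phi(z))=\Phi(B_j(h,z))$. So $\Phi^{-1}(p_{j+1})=A_{j+1}(Y,W)$ with $A_{j+1}(y,w):=B_j(y,A_j(y,w))$, which is again tail-linear. By induction, $Q:=Q_k$ is tail-linear. In particular,
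\begin{equation}\label{slow}
|Q(y,z)-Q(0,z)|\le\epsilon_z(1+|y|)\quad\text{for all }y,\qquad\epsilon_z\to0\text{ as }z\to\infty.
\end{equation}

\head{Conclusion} The vector $X:=Y-\varrho V\sim N(h,\Sigma)$ is independent of $V$. By assumption, $\Pi_h(W>Q(Y,z))=\Phi(-z)$ on a set of $h$ of positive measure. By (\ref{complete}), after a linear change of variables, the conditional probability given $X=x$ equals $\Phi(-z)$ for a.e.\ $x$. Writing $x=y-\varrho z$ and $V=z+t$, we find that for each $z$ and a.e.\ $y$,
\begin{equation}\label{exact}
\int_\R\I_{\{t+g_0(y+\varrho t)>Q(y+\varrho t,z)-z\}}\,\phi(z+t)\,dt=\Phi(-z).
\end{equation}
Choose $z_j\to\infty$ such that $Q(0,z_j)-z_j\to D\in[-\infty,\infty]$. Let $y_0$ be a continuity point of $g_0$.

Suppose that $g_0(y_0)>D$. By (\ref{slow}), there is $\epsilon>0$ such that the indicator in (\ref{exact}) equals one for $|y-y_0|\le\epsilon$, $|t|\le\epsilon$, and $z=z_j$ with $j$ large. The left side is then at least $\Phi(-z_j+\epsilon)-\Phi(-z_j)$, which exceeds $\Phi(-z_j)$ for large $j$. This contradiction shows that $D':=\operatorname{ess\,sup}g_0\le D$.

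Suppose next that $g_0(y_0)<D$. Then there is $\epsilon>0$ such that the indicator vanishes for $|y-y_0|\le\epsilon$, $|t|\le\epsilon$, and large $j$. For the same $y$, all $t<-\epsilon$, and large $j$, (\ref{slow}) gives $Q(y+\varrho t,z_j)-z_j>D'+t$. Since $g_0(y+\varrho t)\le D'$ for a.e.\ $(y,t)$, the indicator vanishes a.e.\ there as well. The left side of (\ref{exact}) is thus at most $\Phi(-z_j-\epsilon)$ for a.e.\ $y$ near $y_0$, again a contradiction.

Hence $g_0=D$ at every continuity point, so $g$ is a.e.\ affine.\qed

\end{document}
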